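# Subinterval selection at regular boundary minimizers: sharp iteration bounds when the minimum value is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the choice of the next box can save in interval branch-and-bound when constraints are active at the solution. The algorithm studied halves every edge of the selected box, uses first-order inclusion functions and the exact minimum value, and stops at the first selected box of width at most $\epsilon$. The minimizer is unique and nondegenerate, with $1\le m<n$ active constraints in general position. With $d=n-m$, every selection rule stops after $O(\epsilon^{-d/2})$ iterations. For natural interval extensions of smooth expressions and almost every position of the minimizer, the RejectIndex rule and its feasibility-weighted version need $\epsilon^{-d/2+o(1)}$ iterations. A new index needs only $O(\epsilon^{-d/4})$, and a rule with memory needs $O(\log^2(1/\epsilon))$. In the worst case over such problems and inclusion functions, the exponent $d/4$ is optimal among deterministic indices computed from a single box, and the order $\log^2(1/\epsilon)$ is optimal among all deterministic selection rules.

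**Keywords:** global optimization, active constraints, interval analysis, subinterval selection, cluster effect, lower bounds.

## 1. Introduction

Consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j=1,\dots,r,\\ & x\in \boldsymbol X_0,\end{array}\tag{1}$$

where the functions are continuous and the search box has been scaled to $\boldsymbol X_0=[0,1]^n$. An interval branch-and-bound method keeps a list of subboxes that may contain a solution. In each iteration a selection rule decides which of them is subdivided.

Markót, Fernández, Casado and Csendes [10] proposed to select by the product of two quantities. One is the RejectIndex, which locates the minimum value $f^*$ in the enclosure of $f$. The other is a degree of feasibility, which locates zero in the enclosures of the constraints. They tested the rule with $f^*$ supplied in advance, stopping at the first box with a sufficiently narrow enclosure. On planar location problems, whose solutions usually lie on the boundary of the feasible set, it used 41% of the function evaluations of the classical rule. They suggested that the benefit may extend to other problems with solutions near the boundary.

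This raises a question: *at a boundary minimizer, how fast is this index, and how fast could any index be?*

We answer it for a model algorithm with known $f^*$ and dyadic subdivision, which stops at the first selected box of width at most $\epsilon$. The problems are *regular* in the sense of Definition 2: the inclusion functions have first order, and there is a unique nondegenerate minimizer at which $1\le m<n$ constraints in general position are active. Put $d=n-m$. Every rule stops after $O(\epsilon^{-d/2})$ iterations, and we prove the following.

1. For natural interval extensions of smooth expressions and almost every position of the minimizer, the product rule of [10] needs $\epsilon^{-d/2+o(1)}$ iterations. The same holds for the RejectIndex alone (Theorem 1).
2. A new index, also computed from one box and its enclosures, needs $O(\epsilon^{-d/4})$ iterations on every regular problem (Theorem 2). No deterministic index of this kind has a smaller exponent on all regular problems (Theorem 3). The hard problems are convex quadratic programs with rounded natural extensions, to which a bias is added when $m=1$.
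3. A rule that remembers the outcomes of the discarding tests needs $O(\log^2(1/\epsilon))$ iterations on every regular problem (Theorem 4). For each deterministic rule there is a regular problem, with a specially constructed inclusion function, that requires this many (Theorem 5).

Section 2 describes the algorithm, the assumptions and earlier work. Section 3 introduces the two new rules. Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Interval methods and subinterval selection

Intervals and boxes are printed in boldface. The endpoints of an interval are marked by lower and upper bars, and $w$ denotes width. An *inclusion function* $\boldsymbol\phi$ of $\phi$ satisfies $\phi(x)\in\boldsymbol\phi(\boldsymbol X)$ for all $x\in\boldsymbol X$. It is *isotone* if it preserves set inclusion. The *natural interval extension* of an expression evaluates each operation by its exact range; see [14].

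A *cube of level* $k$ is one of the $2^{nk}$ closed dyadic subcubes of $\boldsymbol X_0$ of width $2^{-k}$. Its *ancestors* are the cubes that contain it, itself included. When a cube $\boldsymbol X$ is under discussion, $h$ is its width and $c=c(\boldsymbol X)$ is its midpoint. The Euclidean norm is $|\cdot|$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\epsilon$ or on the level.

A cube is *admissible* if it passes the cut-off test and the feasibility test:

$$\underline{\boldsymbol f}(\boldsymbol X)\le f^*,\qquad \underline{\boldsymbol g}_j(\boldsymbol X)\le0\quad(j=1,\dots,r).$$

**Model algorithm**

1. Store $\boldsymbol X_0$ in the working list $\mathcal L$.
2. Select a cube $\boldsymbol Y$ from $\mathcal L$ and remove it.
3. If $w(\boldsymbol Y)\le\epsilon$, stop.
4. Split $\boldsymbol Y$ into $2^n$ cubes, evaluate the inclusion functions on them, and store the admissible ones in $\mathcal L$. Return to Step 2.

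For $n=2$, Step 4 is the tetrasection used in [10]. Let $N(\epsilon)$ be the number of selections, and put $K=\lceil\log_2(1/\epsilon)\rceil$. The algorithm stops when it first selects a cube of level $K$.

**Definition 1.** *A* selection rule *chooses $\boldsymbol Y$ deterministically from $f^*$, the cubes generated so far and their enclosures. A* key rule *assigns to each cube an element of a totally ordered set, as an arbitrary function of*

$$\big(\boldsymbol X,\boldsymbol f(\boldsymbol X),\boldsymbol g_1(\boldsymbol X),\dots,\boldsymbol g_r(\boldsymbol X),f^*\big),$$

*and selects the cube with the largest key. Ties are resolved by a fixed ordering of the cubes, which we regard as part of the key.*

The Moore–Skelboe rule (smallest $\underline{\boldsymbol f}$) and Hansen's rule (widest box) are key rules. So are the rules based on

$$p(\boldsymbol X)=\frac{f^*-\underline{\boldsymbol f}(\boldsymbol X)}{w(\boldsymbol f(\boldsymbol X))},\qquad pu(\boldsymbol X)=\prod_{j=1}^r\min\left\{\frac{-\underline{\boldsymbol g}_j(\boldsymbol X)}{w(\boldsymbol g_j(\boldsymbol X))},1\right\},\qquad pup=pu\cdot p.$$

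On admissible cubes, a quotient with zero denominator is read as 1. Keeping the labels of [10], we consider three *index rules*:

- **C3:** maximize the RejectIndex $p$ [3,6].
- **C5:** maximize $pup$ [10].
- **Utility rule:** maximize $u(pup,-\underline{\boldsymbol f})$ [10]. We assume that $u$ is continuous and strictly increasing in its first argument.

**Definition 2.** *Problem (1), together with its inclusion functions, is* regular *if the following conditions hold.*

**(A1)** *There is a unique global minimizer $x^*$. It is interior to $\boldsymbol X_0$, and the functions are $C^2$ near it. The active constraints are $g_1,\dots,g_m$, where $1\le m<n$, and $G$ denotes their Jacobian at $x^*$. There are multipliers $\lambda_j>0$ with $\nabla f(x^*)+G^T\lambda=0$, and the Hessian of the Lagrangian is positive definite on $\ker G$.*

**(A2)** *Every $m\times m$ submatrix of $G$ is nonsingular.*

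**(A3)** *There is an $L$ such that $w(\boldsymbol\phi(\boldsymbol X))\le Lh$ for all admissible cubes and all $\phi\in\{f,g_1,\dots,g_r\}$.*

Condition (A2) holds for an open dense set of matrices. With (A1) it gives $\nabla f(x^*)\ne0$. It also implies that

$$\text{no coordinate vanishes identically on }\ker G.\tag{2}$$

Indeed, otherwise some $e_i^T$ would be a combination of the rows of $G$, and any $m$ columns other than the $i$-th would be dependent.

Theorem 1 needs one more property.

**(A4)** *For each $\phi\in\{f,g_1,\dots,g_m\}$ there are constants $a_\phi^\pm$ such that, as $h\to0$ and $c\to x^*$,*

$$\boldsymbol\phi(\boldsymbol X)=\big[\phi(c)-a_\phi^-h+o(h),\ \phi(c)+a_\phi^+h+o(h)\big].$$

Natural extensions satisfy (A3) and (A4) if every operation is $C^1$ near the arguments that occur in the evaluation on $\boldsymbol X_0$. Condition (A3) is then the usual Lipschitz property. Condition (A4) follows by induction over the expression, with $a^-=a^+=a$. Constants have $a=0$ and variables have $a=1/2$. By first-order expansion, $\chi(\phi_1,\phi_2)$ has $a=|\partial_1\chi|a_{\phi_1}+|\partial_2\chi|a_{\phi_2}$.

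Earlier work on these methods falls into two groups. The first concerns selection. Convergence of the index rules is treated in [6,10], Kreinovich and Csendes [9] give a theoretical justification for the form of the RejectIndex, and Csallner and Csendes [5] bound the speed of the classical rules. Neveu, Trombettoni and Araya [13] study further criteria and diving experimentally.

The second group concerns the *cluster effect*, the accumulation of boxes that cannot be discarded near a minimizer [7,12,15]. Neumaier [12] and Kannan and Barton [8] treat the constrained case, and our Lemma 1 is an estimate of their type. These studies count the whole cluster and reduce it through better bounds. The guarantees for optimistic tree search [1,11] are likewise expressed by the number of nearly optimal cells on each level. Here the inclusion functions are fixed, and we ask how much of the cluster a selection rule can skip before Step 3 applies. As noted in [10], with $f^*$ known the cost of exploring the *entire* tree does not depend on the rule.

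## 3. Selection along the faces of the grid

Near $x^*$ the active constraints define a $d$-dimensional manifold

$$M=\{x:\ g_1(x)=\dots=g_m(x)=0\}.$$

We restrict $M$ to a small neighbourhood of $x^*$, so that its points are feasible. For $J\subset\{1,\dots,n\}$, call $F(J,y)=\{x:x_J=y\}$ a *flat*. If $|J|=d$, a flat near $x^*$ meets $M$ in one point. Following a flat therefore leads down the search tree with bounded branching. Both new rules use this form of diving.

Let $\mu(\boldsymbol X)$ be the number of constraints with $0\in\boldsymbol g_j(\boldsymbol X)$. Define the *generation* $\operatorname{gen}(\boldsymbol X)$ as the least $k\ge0$ such that some point of $\boldsymbol X$ has at least $n-\mu(\boldsymbol X)$ coordinates in $2^{-k}\mathbb Z$.

- **C9:** select a cube of smallest generation.

This is a key rule. It prefers the cube that touches the oldest $\mu(\boldsymbol X)$-dimensional face of the grid.

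The second rule uses the depth reached along a flat to estimate how close that flat is to $x^*$. Fix a nonempty proper subset $J$. A *node* of level $k$ is a dyadic subcube of $[0,1]^J$ of width $2^{-k}$. Let $y$ be its lower corner. To *probe* the node, select cubes of level less than $2k$ that meet $F(J,y)$ until $\mathcal L$ contains no such cube. The *deficit* of the node is then $2k-l$, where $l\le2k$ is the largest level on which a cube meeting this flat has been stored.

*Process $J$* first probes the node of level 0. It then repeatedly takes a probed, unexpanded node of least deficit and *expands* it by probing its $2^{|J|}$ children.

- **C10:** run the processes for all nonempty proper subsets $J$ in rotation, on a common working list. In one turn, a process either makes one selection or closes a probe that needs no further selection.

Remaining choices are made in any fixed order. Neither rule needs the active set, the multipliers, derivatives or the constant $L$.

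## 4. Convergence analysis

### 4.1. The admissible cubes

By (A2), for every $J$ with $|J|=d$ the manifold $M$ has a $C^2$ parametrization $y\mapsto\pi_J(y)$ with $\pi_J(y)_J=y$. By (A1),

$$C^{-1}|y-x_J^*|^2\le f(\pi_J(y))-f^*\le C|y-x_J^*|^2.\tag{3}$$

**Lemma 1.** *Let the problem be regular and let $|J|=d$. Every sufficiently small admissible cube $\boldsymbol X$ satisfies $\overline{\boldsymbol g}_j(\boldsymbol X)<0$ for $j>m$, and*

$$|x-x^*|\le C\sqrt h,\qquad |x-\pi_J(x_J)|\le Ch\qquad(x\in\boldsymbol X).\tag{4}$$

*On each level $l$ there are at most $C2^{dl/2}$ admissible cubes, and at most $C$ of them meet any one flat $F(J,y)$.*

*Proof.* By (A3), every $x\in\boldsymbol X$ satisfies

$$f(x)\le f^*+Lh,\qquad g_j(x)\le Lh\quad(j=1,\dots,r).\tag{5}$$

Compactness and the uniqueness of $x^*$ show that admissible cubes tend to $x^*$ as $h\to0$. The claim about inactive constraints now follows from (A3).

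Use $y=x_J$ and $s=(g_1(x),\dots,g_m(x))$ as local coordinates. At $x^*$ we have $\partial f/\partial s_j=-\lambda_j$. The mean value theorem gives $f(x)=f(\pi_J(y))-\sum_j\tilde\lambda_js_j$ with $\tilde\lambda_j\in[\lambda_j/2,2\lambda_j]$. Hence

$$\big(f(\pi_J(y))-f^*\big)+\sum_{j\le m}\tilde\lambda_j(Lh-s_j)\le Ch.$$

Every term on the left is nonnegative. Thus $|y-x_J^*|^2\le Ch$ and $|s|\le Ch$, which proves (4).

An admissible cube that meets $F(J,y)$ lies within $Ch$ of $\pi_J(y)$, so there are at most $C$ such cubes on each level. The lower corners of admissible cubes have at most $Ch^{-d/2}$ different $J$-projections, which gives the total count. The finitely many large cubes are absorbed in the constants. □

Summing over the levels up to $K$ gives the following bound.

**Corollary 1.** *On a regular problem, every selection rule has $N(\epsilon)=O(\epsilon^{-d/2})$.*

The next lemma shows that a flat within $2^{-k}$ of the minimizer can be followed to about level $2k$.

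**Lemma 2.** *Let the problem be regular. Let $|J|=d$, and suppose that $\partial_if(x^*)\neq0$ for some $i\in J$. There is an integer $b_0\ge1$ with the following property. If $k$ is large, $y\in2^{-k}\mathbb Z^d$ and $\|y-x_J^*\|_\infty\le2^{-k}$, then $\pi_J(y)$ lies in a cube of level $2k-b_0$ all of whose ancestors are admissible.*

*Proof.* The point $z=\pi_J(y)$ is feasible, and $f(z)\le f^*+C4^{-k}$ by (3). Put $h=2^{b_0-2k}$ and

$$z'=z-h\operatorname{sign}(\partial_if(x^*))\,e_i.$$

For $k\ge b_0$ the coordinate $z_i$ is a multiple of $h$, so $z$ and $z'$ lie in a common cube of width $h$. If $b_0$ is large enough, then for all large $k$,

$$f(z')\le f^*+C4^{-k}-\tfrac12|\partial_if(x^*)|\,2^{b_0}4^{-k}\le f^*.$$

Every ancestor of this cube contains both $z$ and $z'$, and therefore passes both tests. □

*Remark 1.* By (5), all points of the final cube are optimal and feasible up to $L\epsilon$. The stopping test in [10] is $w(\boldsymbol f(\boldsymbol Y))<\epsilon$. Since $\nabla f(x^*)\ne0$, the widths $w(\boldsymbol f(\boldsymbol X))$ and $h$ are comparable on small admissible cubes. If no admissible cube has $w(\boldsymbol f(\boldsymbol X))=0$, using that test in Step 3 gives an iteration count between $N(C\epsilon)$ and $N(\epsilon/C)$.

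### 4.2. The rules based on the RejectIndex

Near a boundary minimizer, the indices depend mainly on where $M$ crosses the cube. The distance from $x^*$ along $M$ disappears from their leading term. Put $Q=[-\frac12,\frac12]^n$.

**Lemma 3.** *Let the problem be regular and satisfy (A4), and fix one of the three index rules. There is a continuous function $\Psi$ on $Q$, attaining its minimum only on the boundary of $Q$, with the following properties. Let $x\in M\cap\boldsymbol X$ and $\zeta=(x-c)/h$, and suppose that $h\to0$ and $|x-x^*|^2/h\to0$.*

*(a) If $\zeta$ stays in a compact subset of the interior of $Q$, then $\boldsymbol X$ is eventually admissible.*

*(b) If $\boldsymbol X$ is admissible, its index is $\Psi(\zeta)+o(1)$, uniformly in $\zeta$.*

*Proof.* Let $\phi\in\{f,g_1,\dots,g_m\}$. By (3) and the definition of $M$, we have $\phi(x)=\phi(x^*)+o(h)$. Consequently $\phi(c)=\phi(x^*)-h\nabla\phi(x^*)\cdot\zeta+o(h)$. The inclusion property forces $a_\phi^\pm\ge\frac12\|\nabla\phi(x^*)\|_1>0$. So (A4) gives

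$$\frac{\phi(x^*)-\underline{\boldsymbol\phi}(\boldsymbol X)}{w(\boldsymbol\phi(\boldsymbol X))}=P_\phi(\zeta)+o(1),\qquad P_\phi(\zeta)=\frac{a_\phi^-+\nabla\phi(x^*)\cdot\zeta}{a_\phi^-+a_\phi^+}.$$

The affine function $P_\phi$ maps $Q$ into $[0,1]$ and is positive in the interior. Since $x$ is feasible, (a) follows.

By Lemma 1, the inactive constraints contribute factors 1 to $pu$. Thus (b) holds with $\Psi=P_f$ for C3 and with $\Psi=P_f\prod_{j\le m}P_{g_j}$ for C5. In both cases $\log\Psi$ is strictly concave in the direction $\nabla f(x^*)$, so no interior point minimizes $\Psi$. For the utility rule, compose the second function with the strictly increasing map $u(\cdot,-f^*)$. □

Call a cube *$\beta$-central* if it contains a point of $M$ at distance at least $\beta h$ from its boundary.

**Lemma 4.** *For a regular problem there are $\beta\in(0,\frac14]$ and a neighbourhood of $x^*$ with the following property. For every $\gamma>0$ there are $\theta\in(0,\beta]$ and $C$ such that, whenever $\boldsymbol X$ is a $\beta$-central cube of level $k$ in this neighbourhood and $l\ge k$, at least $C^{-1}2^{(d-\gamma)(l-k)}$ cubes of level $l$ descend from $\boldsymbol X$ through $\theta$-central cubes only.*

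*Proof.* Fix $J$ with $|J|=d$ and write $\pi=\pi_J$. By (2) there are a unit vector $v\in\mathbb R^d$ and a constant $\Lambda\ge1$ such that, near $x_J^*$,

$$\|D\pi\|\le\Lambda,\qquad |\partial_v\pi_i|\ge1/\Lambda\quad(i=1,\dots,n).$$

Let $\pi(y_0)$ witness that $\boldsymbol X$ is $\beta$-central. Take a $d$-dimensional cube $D$ with centre $y_0$, side $s=\beta h/(\Lambda\sqrt d)$ and one edge parallel to $v$. Then $\pi(D)$ is interior to $\boldsymbol X$.

Let $b$ be an integer with $h'=2^{-b}h\le s$. On a segment of $D$ parallel to $v$, the function $\pi_i$ is monotone. It comes within $\beta h'$ of at most $\Lambda s/h'+2$ multiples of $h'$, each time on a piece of length at most $2\Lambda\beta h'$. These pieces cover a fraction at most $2\Lambda(\Lambda+2)\beta$ of the segment. Fix $\beta$ so that this fraction is at most $1/(2n)$.

At least half of $D$ is then mapped into $\beta$-central cubes of width $h'$. Each of them accounts for volume at most $(h')^d$. Hence $\boldsymbol X$ contains at least $\frac12(s/h')^d=C^{-1}2^{db}$ such cubes, with $C$ independent of $b$. Choose $b$ so that this number is at least $2^{(d-\gamma)b}$. The intermediate cubes are $\theta$-central for $\theta=2^{-b}\beta$. Iterating the construction proves the lemma. □

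Call $x^*$ *normal* if the sequence $2^kx^*\bmod1$ is uniformly distributed in $[0,1)^n$. By the ergodic theorem for the doubling map, almost every point is normal.

**Theorem 1.** *Let the problem be regular and satisfy (A4), and let $x^*$ be normal. Then C3, C5 and the utility rule, with any treatment of ties, satisfy*

$$\lim_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}=\frac d2.$$

*Proof.* The upper bound is Corollary 1. For the lower bound, fix $\gamma\in(0,\frac1{10})$ and take $\beta$ and $\theta$ from Lemma 4. Let $\psi_0$ be the minimum of $\Psi$ on $Q$. Its minimum on $[-\frac12+\theta,\frac12-\theta]^n$ is $\psi_0+\Delta$ for some $\Delta>0$.

Let $\boldsymbol X_k$ be the cube of level $k$ containing $x^*$, and put $\zeta_k=2^k(x^*-c(\boldsymbol X_k))$. By normality, $\zeta_k$ visits each open box in $Q$ with a positive limiting frequency. For all large $K$ we can therefore find levels

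$$(\tfrac12-\gamma)K\le k<k'<k''\le(\tfrac12-\tfrac\gamma2)K$$

such that $\zeta_k,\zeta_{k''}\in[-\frac14,\frac14]^n$ and $\Psi(\zeta_{k'})<\psi_0+\Delta/4$. By Lemma 3, the cube $\boldsymbol Z=\boldsymbol X_{k'}$ has index less than $\psi_0+\Delta/2$ for large $K$.

By (4), the final cube lies within $C2^{-K/2}=o(2^{-k''})$ of $x^*$. It is thus contained in $\boldsymbol X_{k''}\subset\boldsymbol Z$. So $\boldsymbol Z$ is selected before the algorithm stops.

Apply Lemma 4 to $\boldsymbol X_k$ with $l=\lfloor(1-4\gamma)K\rfloor$, and let $\mathcal G$ be the resulting tree of $\theta$-central cubes. If $\boldsymbol X\in\mathcal G$ and $x\in\boldsymbol X$, then

$$|x-x^*|^2/h\le n4^{-k}2^{l}\le n2^{-2\gamma K}.$$

By Lemma 3, for large $K$ all cubes of $\mathcal G$ are admissible and have index greater than $\psi_0+\Delta/2$.

When $\boldsymbol Z$ is selected, the root $\boldsymbol X_k$ of $\mathcal G$ has been split. If some member of $\mathcal G$ had not yet been split, a largest such member would be in $\mathcal L$ and would be preferred to $\boldsymbol Z$. Hence all of $\mathcal G$ has been selected, and

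$$N(\epsilon)\ge C^{-1}2^{(d-\gamma)(1/2-4\gamma)K}.$$

Let $K\to\infty$ and then $\gamma\to0$. □

Theorem 1 leaves room for savings by a constant factor, such as those observed in [10]. It excludes an improvement of the exponent.

### 4.3. The best possible key rule

**Theorem 2.** *On every regular problem, rule C9 has $N(\epsilon)=O(\epsilon^{-d/4})$, with any treatment of ties.*

*Proof.* Since $\nabla f(x^*)\ne0$, some $J$ satisfies the hypothesis of Lemma 2. Apply that lemma with $k=\lceil(K+b_0)/2\rceil$. It gives a chain of admissible cubes of levels $0,\dots,K$, all containing a point of $M$ with $d$ coordinates in $2^{-k}\mathbb Z$. These cubes have $\mu\ge m$, and hence generation at most $k$. Until the algorithm stops, one of them is in $\mathcal L$. So every selected cube has generation at most $k$.

Small admissible cubes have $\mu\le m$ by Lemma 1. A selected cube of level $l>k$ therefore meets a flat $F(J',y)$ with

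$$|J'|=d,\qquad y\in2^{-k}\mathbb Z^d,\qquad |y-x^*_{J'}|\le C2^{-l/2}.$$

As $l\le K\le2k$, there are at most $C2^{d(k-l/2)}$ such flats. The two counts in Lemma 1 give

$$N(\epsilon)\le C\sum_{l\le k}2^{dl/2}+C\sum_{k<l\le K}2^{d(k-l/2)}\le C2^{dk/2}\le C\epsilon^{-d/4}.\qquad\square$$

We now show that no key does better. A key may be discontinuous and may depend on the position of the cube, so the method of Theorem 1 does not apply. Instead we find the cube and enclosure that the key ranks lowest, and build a problem whose solution lies in that cube. Examining an extreme element of a fixed ordering is a familiar device in the theory of priority algorithms [2]; for limits of local scores in integer programming, see [4]. The work here lies in arranging that many other cubes of the same problem rank higher. It rests on the following geometric lemma.

Given a matrix $G$ with rows $G_j$ and a point $z_0$, define

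$$E=z_0+\ker G,\qquad t_j(\boldsymbol X)=G_j(c-z_0)/h,\qquad \tau(\boldsymbol X)=(t_1(\boldsymbol X),t_2(\boldsymbol X)).$$

When $m=1$ we set $t_2\equiv1$.

**Lemma 5.** *Let $1\le m<n$. There are a matrix $G$ satisfying (A2), a point $z_0$ and constants $\theta,\eta,C>0$ such that, for every large $\ell$, some nonempty family $\mathcal T$ of cubes of levels $1,\dots,\ell$ has the following properties.*

*(a) Every $\boldsymbol X\in\mathcal T$ contains a point $z_{\boldsymbol X}\in E$ at distance at least $\theta2^{-\ell}$ from its boundary, and $0<|\tau(\boldsymbol X)|\le C$.*

*(b) For every $\boldsymbol Z\in\mathcal T$ there is a subfamily $\mathcal G\subset\mathcal T$ of at least $C^{-1}2^{d\ell}$ cubes, closed under taking ancestors other than $\boldsymbol X_0$, such that*

$$\det(\tau(\boldsymbol X),\tau(\boldsymbol Z))^2\ge\eta\,2^{-\ell}/w(\boldsymbol X)\qquad(\boldsymbol X\in\mathcal G).\tag{6}$$

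*Proof.* 1. *The matrix.* If $m\ge2$, let $G_j=(1^{j-2},2^{j-2},\dots,n^{j-2})$ for $2\le j\le m$. Each $m\times m$ minor is a nonzero linear function of $G_1$, so almost every $G_1$ gives (A2). Almost every $G_1$ also satisfies, for some $C$,

$$|G_1q|\ge C^{-1}|q|^{-n}\qquad(0\ne q\in\mathbb Z^n).\tag{7}$$

Indeed, within a fixed ball, the rows violating (7) for a given $q$ have measure $O(C^{-1}|q|^{-n-1})$, which is summable over $q$. Fix a row with both properties.

2. *The point.* Let $\nu$ be $d$-dimensional volume on $E\cap\boldsymbol X_0$, normalized to total mass 1. If $z_0$ is the midpoint of $\boldsymbol X_0$, central symmetry shows that every cube of level 1 has measure at most $1/2$. By (2) these measures vary continuously with $z_0$. We take $z_0$ so close to the midpoint that they are at most $2/3$.

If $m\ge2$, we also require $G_2z_0$ to be rational but not dyadic. Then $t_2(\boldsymbol X)$ is a nonzero rational with bounded denominator. On cubes meeting $E$ the vector $\tau$ is bounded, so $t_2$ takes finitely many values there. This last statement is trivial for $m=1$.

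Put $\sigma=t_1/t_2$. With $G_2z_0$ held fixed if $m\ge2$, the number $\sigma(\boldsymbol X)$ is a nonconstant affine function of $G_1z_0$ that vanishes at $G_1c(\boldsymbol X)$. Distinct cubes have distinct rational midpoints, so by (7) these zeros are distinct. By avoiding countably many values of $G_1z_0$, we make $\sigma$ injective on the set of all cubes.

3. *The family.* By (2), each coordinate has a bounded density under $\nu$. For small $\theta$, the points of $E\cap\boldsymbol X_0$ with some coordinate within $\theta2^{-\ell}$ of $2^{-\ell}\mathbb Z$ therefore have measure at most $1/9$. Let $S$ be the set of the other points. Let $\mathcal T$ consist of the cubes of levels $1,\dots,\ell$ that meet $S$. This gives (a).

4. *The subfamily.* Fix $\boldsymbol Z\in\mathcal T$. Call a cube of level $i\in[1,\ell]$ *bad* if it meets $E$ and

$$|\sigma(\boldsymbol X)-\sigma(\boldsymbol Z)|<\delta_i:=\eta_02^{(i-\ell)/2}.$$

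Suppose that two distinct bad cubes of level $i$ have the same $t_2$. Their midpoints differ by $2^{-i}q$, where $q\in\mathbb Z^n$ and $|G_1q|\le C\delta_i$. By (7), $|q|\ge C^{-1}\delta_i^{-1/n}$. Since all bad cubes meet the $d$-dimensional plane $E$, a packing argument bounds their number on level $i$ by $C(1+2^i\delta_i^{1/n})^d$. Their total measure is thus at most

$$C\big(2^{-di}+\delta_i^{d/n}\big).$$

Choose $i_0$ large and $\eta_0$ small, independently of $\ell$ and $\boldsymbol Z$, so that these bounds sum to at most $1/9$ over $i_0<i\le\ell$.

For $i\le i_0$ we have $\delta_i\to0$ as $\ell\to\infty$. Since $\sigma$ is injective, for large $\ell$ there is at most one bad cube on all these levels together. Its measure is at most $2/3$.

The points of $S$ outside all bad cubes therefore have measure at least $1-\frac19-\frac19-\frac23=\frac19$. Let $\mathcal G$ consist of the cubes of levels $1,\dots,\ell$ that contain such a point. It has at least $C^{-1}2^{d\ell}$ members on level $\ell$. Finally, (6) follows from

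$$|\det(\tau(\boldsymbol X),\tau(\boldsymbol Z))|=|t_2(\boldsymbol X)t_2(\boldsymbol Z)|\,|\sigma(\boldsymbol X)-\sigma(\boldsymbol Z)|.\qquad\square$$

**The hard problems.** Take $G$ from Lemma 5 and let $r=m$. For parameters $(z,\lambda)\in\Pi=(\frac14,\frac34)^n\times(1,2)^2$, put

$$g(x)=G(x-z),\qquad f(x)=|x-z|^2-\sum_{j\le m}\lambda_jg_j(x),\tag{8}$$

where $\lambda_j=1$ for $j\ge3$. Then $x^*=z$, $f^*=0$, and (A1) and (A2) hold.

Enclose the $g_j$ by their exact ranges. Write $f$ as

$$\alpha_0+\sum_i\Big(x_i^2+(A+\tfrac{\alpha_i}2)x_i-(A-\tfrac{\alpha_i}2)x_i\Big),$$

where $\alpha_1,\dots,\alpha_n$ are its linear coefficients and the constant $A$ is at least $|\alpha_i|/2+3$ for all $i\ge1$ and all parameters. The natural extension of this expression has midpoint $f(c)+nh^2/4$ and radius $h(nA+\sum_ic_i)$. The radius does not depend on the parameters.

For $m\ge2$ we use this enclosure. For $m=1$ we shift it by $-\lambda_2h$. In either case, the result is the natural extension with $A-3$ in place of $A$, plus $h$ times a fixed interval containing $[-1,1]$. It is therefore an isotone inclusion function, and

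$$\underline{\boldsymbol f}(\boldsymbol X)\le\min_{x\in\boldsymbol X}f(x)-h.\tag{9}$$

Finally, round all enclosures outward. A lower endpoint $t$ becomes $h^2\lfloor t/h^2\rfloor$, and an upper endpoint becomes $h^2(\lfloor t/h^2\rfloor+1)$. Both maps are right-continuous step functions. The rounded enclosures are isotone and satisfy (A3), (A4) and (9), with $L$ independent of the parameters.

**Theorem 3.** *Let $1\le m<n$, and consider the regular problems (8) with the enclosures just defined.*

*(a) There is a constant $C$ such that, for every sufficiently small $\epsilon$ and every key rule, some problem of the family has $N(\epsilon)\ge C^{-1}\epsilon^{-d/4}$.*

*(b) Fix a key rule and a positive function $\varphi$ with $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$. For a residual set of parameters in $\Pi$,*

$$\limsup_{\epsilon\to0}\ \varphi(\epsilon)\,\epsilon^{d/4}N(\epsilon)=\infty.$$

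*In particular, no key rule has an exponent smaller than $d/4$ on all regular problems.*

*Proof.* Let $U\subset\Pi$ be nonempty and open. We show that, for every large $K$,

$$N(2^{-K})\ge C_U^{-1}2^{dK/4}\quad\text{on some nonempty open subset of }U.\tag{10}$$

Neither $C_U$ nor the threshold for $K$ will depend on the key.

1. *Scaling.* Choose a cube $\boldsymbol B_0$, a point $\lambda^0$ and $\rho>0$ with $\boldsymbol B_0\times\{|\lambda-\lambda^0|<\rho\}\subset U$. Put $k=\lfloor K/4\rfloor$ and $\ell=k-b$, where the constant $b$ will be large. Take a cube $\boldsymbol B\subset\boldsymbol B_0$ of level $k$. Transfer $E$, $\mathcal T$, $\tau$ and the points $z_{\boldsymbol X}$ of Lemma 5 to $\boldsymbol B$ by the homothety $\boldsymbol X_0\to\boldsymbol B$. The smallest cubes of $\mathcal T$ now have width

$$h_0=2^{-k-\ell}=2^b4^{-k}.$$

The distance in Lemma 5(a) becomes $\theta h_0$, and the right side of (6) becomes $\eta h_0/h$.

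All $z\in E\cap\boldsymbol B$ give the same constraint functions. For such $z$ and $\omega=\lambda^0-\lambda$, the midpoint of $\boldsymbol f(\boldsymbol X)$ before rounding is

$$v(\boldsymbol X)=v_0(\boldsymbol X)+|c-z|^2+h\,\omega\cdot\tau(\boldsymbol X),\tag{11}$$

where $v_0(\boldsymbol X)$ does not depend on $z$ or $\omega$. The key of $\boldsymbol X$ is thus a function $\kappa_{\boldsymbol X}(v)$ of this one number. Because of the rounding, it takes finitely many values on a bounded interval.

2. *The lowest key.* For $\boldsymbol X\in\mathcal T$, let $I(\boldsymbol X)$ be the open interval with centre $v_0(\boldsymbol X)+|c-z_{\boldsymbol X}|^2$ and radius $\rho h|\tau(\boldsymbol X)|$. These are the values that $v(\boldsymbol X)$ can take when the minimizer is $z_{\boldsymbol X}$.

Choose a pair $(\boldsymbol Z,v^*)$ that minimizes $\kappa_{\boldsymbol X}(v)$ over $\boldsymbol X\in\mathcal T$ and $v\in I(\boldsymbol X)$. By right-continuity, we may assume that the rounded enclosure of $f$ on $\boldsymbol Z$ is constant for $v$ near $v^*$. Put $e=\tau(\boldsymbol Z)/|\tau(\boldsymbol Z)|$. Consider the problem with $z=z_{\boldsymbol Z}$ and $\omega=te$, where $|t|<\rho$ is chosen so that $v(\boldsymbol Z)=v^*$.

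3. *Many cubes rank higher.* Let $\mathcal G$ be the subfamily belonging to $\boldsymbol Z$. Let $\boldsymbol X\in\mathcal G$ and write $\tau=\tau(\boldsymbol X)$. By (6),

$$\rho h|\tau|-h|\omega\cdot\tau|\ \ge\ \rho h\,\frac{\det(\tau,e)^2}{|\tau|+|e\cdot\tau|}\ \ge\ C^{-1}\rho\eta\,2^b4^{-k}.$$

For large $b$ the right side exceeds $n4^{-k}$. Both $|c-z|^2$ and $|c-z_{\boldsymbol X}|^2$ lie in $[0,n4^{-k}]$. Hence (11) gives $v(\boldsymbol X)\in I(\boldsymbol X)$. Moreover $\boldsymbol X\ne\boldsymbol Z$ by (6). By the choice of $(\boldsymbol Z,v^*)$, the cube $\boldsymbol X$ has a larger key than $\boldsymbol Z$.

The cube $\boldsymbol X$ is also admissible. It contains the feasible point $z_{\boldsymbol X}$, and $f(z_{\boldsymbol X})\le n4^{-k}<h_0\le h$ for large $b$, so (9) applies.

4. *The cube $\boldsymbol Z$ must be selected.* By (5) and (8), an admissible cube of level $K$ lies within $C2^{-K/2}\le C4^{-k}$ of $z$, uniformly over $\Pi$. For large $b$ this distance is less than $\theta h_0/2$. The final cube therefore lies in $\boldsymbol Z$, and $\boldsymbol Z$ is selected.

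At that moment $\boldsymbol B$ has been split. A largest unsplit member of $\mathcal G$ would be in $\mathcal L$ and would be preferred to $\boldsymbol Z$. So all of $\mathcal G$ has been selected, and $N(2^{-K})\ge C^{-1}2^{d\ell}\ge C_U^{-1}2^{dK/4}$.

5. *An open set of problems.* Perturb $\lambda$ slightly, and replace $z$ by $z+\xi$, where $\xi$ is small and $G\xi<0$ componentwise. These perturbations fill a nonempty open subset of $U$. The constraint values increase slightly, so by right-continuity their rounded enclosures on $\mathcal T$ do not change. Neither does $\boldsymbol f(\boldsymbol Z)$. On $\mathcal G$, the relations $v(\boldsymbol X)\in I(\boldsymbol X)$ persist, and the unrounded lower bounds of $f$ remain negative. The final cube still lies in $\boldsymbol Z$. The count in Step 4 therefore remains valid, which proves (10).

Taking $U=\Pi$ gives (a). For (b) and an integer $q$, let $O_q$ be the interior of the set of parameters for which $\varphi(2^{-K})N(2^{-K})\ge q2^{dK/4}$ holds for some $K\ge q$. By (10), every $O_q$ is dense. Their intersection is residual, and it is nonempty by Baire's theorem. □

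*Remark 2.* The constants in Lemmas 1 and 2 can be chosen uniformly over the family (8). Theorems 2 and 3(a) therefore show that the best worst-case iteration count of a key rule on this family is exactly of order $\epsilon^{-d/4}$.

### 4.4. Rules with memory

A key rule cannot use what it finds deep in the tree to reorder the cubes higher up. Rule C10 does so, although it uses the enclosures only through the discarding tests.

**Theorem 4.** *On every regular problem, rule C10 has $N(\epsilon)=O(\log^2(1/\epsilon))$.*

*Proof.* Consider the process for a set $J$ as in Lemma 2. Fix a nested sequence of nodes containing $x_J^*$, one on each level. For large $k$, the cubes supplied by Lemma 2 meet the flat of the node of level $k$, so they have all been stored when its probe closes. Its deficit is then at most $b_0$. Any node of level $k$ has deficit at most $2k$. Hence all nodes of the sequence have deficit at most some constant $b_1$.

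Whenever the process chooses a node to expand, some node of this sequence is probed and unexpanded. So every expanded node has deficit at most $b_1$.

Let such a node have level $k$ and lower corner $y$. Its flat meets a stored cube of level at least $2k-b_1$. By (4), $|y-x_J^*|\le C2^{-k}$, so at most $C$ nodes are expanded on each level. No cube of level greater than $K$ is ever stored, so $k\le(K+b_1)/2$. The process therefore starts $O(K)$ probes.

By Lemma 1, a probe selects at most $C$ cubes on each level, and thus takes $O(K)$ turns. The process always has a next step, so the algorithm must stop within $O(K^2)$ of its turns. Each round of the rotation contains fewer than $2^n$ selections. □

**Theorem 5.** *Let $1\le m<n$. For every selection rule there is a regular problem with $m$ active constraints and isotone inclusion functions such that $N(\epsilon)\ge C^{-1}\log^2(1/\epsilon)$ for all small $\epsilon$.*

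*Proof.* Let $G$ satisfy (A2), let $z_0$ be the midpoint of $\boldsymbol X_0$, and put

$$g(x)=G(x-z_0),\qquad f_z(x)=|x-z|^2-\sum_jg_j(x).$$

Enclose the constraints by their exact ranges. Let $b$ be a large integer, and put $k_i=2+bi$ and $\rho_i=2^{-k_i}$. We will construct points $z_i$ with $g(z_i)=0$ such that the closed balls $R_i$ of radius $\rho_i$ about $z_i$ are nested. Their common point $z$ defines the objective $f=f_z$, with $x^*=z$ and $f^*=0$.

For a cube of level $l$, let $i\ge0$ be least with $2k_i\ge l$, and define

$$\boldsymbol f(\boldsymbol X)=\{f_{z'}(x):\ x\in\boldsymbol X,\ z'\in R_i\}.$$

This is an isotone inclusion function for $f$, and $\rho_i\le\sqrt h$. If $\boldsymbol X$ is admissible, then $g_j\le Ch$ on $\boldsymbol X$, and $|x-z'|^2\le Ch$ for some $x\in\boldsymbol X$ and $z'\in R_i$. Hence

$$|x-z_i|\le\Lambda\sqrt h\qquad\text{for all }x\in\boldsymbol X,\tag{12}$$

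where $\Lambda$ depends only on $G$ and $n$. This implies (A3), so the problem is regular. Fix $b$ with $(\Lambda+1)2^{-b}\le1/4$.

Suppose that $R_0,\dots,R_i$ have been chosen. They determine all enclosures up to level $2k_i$, and the cubes of these levels that contain $z_i$ are admissible. The run without a stopping test is therefore determined up to its first selection of a cube $\boldsymbol Y_i$ of level $2k_i$, and this selection does occur. Take a unit vector $e\in\ker G$. Of the two points $z_i\pm\rho_ie/2$, choose as $z_{i+1}$ one at distance at least $\rho_i/2$ from $c(\boldsymbol Y_i)$. Then $R_{i+1}\subset R_i$.

For $j>i$, inequality (12) gives

$$|c(\boldsymbol Y_j)-z_{i+1}|\le\Lambda\rho_j+\rho_{i+1}\le\rho_i/4.$$

Thus $|c(\boldsymbol Y_j)-c(\boldsymbol Y_i)|\ge\rho_i/4$, and a common ancestor of these two cubes has level at most $k_i+C$. So $\boldsymbol Y_i$ has at least $k_i-C$ ancestors that contain no later $\boldsymbol Y_j$. These sets of ancestors are disjoint for different $i$. Their members are selected by the time the algorithm stops, provided $2k_i\le K$. For large $K$ we obtain

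$$N(\epsilon)\ge\sum_{i:\,2k_i\le K}(k_i-C)\ge C^{-1}K^2.\qquad\square$$

*Remark 3.* Theorems 1–4 remain valid if one adds a test that deletes only cubes with $\overline{\boldsymbol g}_j(\boldsymbol X)<0$ for all $j$, such as the deleting form of the monotonicity test in [10]. Every cube that their proofs require to be kept has $0\in\boldsymbol g_1(\boldsymbol X)$.

## 5. Conclusions and future research

For regular problems with known minimum value, the worst-case exponent of the best key rule is $d/4$, and the worst-case order of the best selection rule is $\log^2(1/\epsilon)$. Under (A4), the RejectIndex and its product with the feasibility degree have the exponent $d/2$ at almost every position of the minimizer. For a planar problem with one active constraint, the three orders are $\epsilon^{-1/2+o(1)}$ for C5, $O(\epsilon^{-1/4})$ for C9 and $O(\log^2(1/\epsilon))$ for C10.

These results are asymptotic, and their constants depend on the dimension. We have not tested the new rules numerically.

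Several questions remain open. For $m=1$, Theorem 3 uses a biased enclosure, so a smaller exponent may be possible for key rules on unbiased natural extensions. Theorem 5 does not cover the smaller class of inclusion functions that satisfy (A4). The hybrid rules of [10], which limit the number of boxes kept on each level, are not key rules, and only Corollary 1 and Theorem 5 apply to them. It would also be useful to treat randomized keys, other subdivision schemes and an inexact value of $f^*$.
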